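\documentclass[11pt, a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\km}{km}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{fact}[definition]{Fact}

\begin{document}

\title{On a Short Proof of the Coreset Theorem for the Fuzzy $K$-Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
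  Blömer, Brauer, and Bujna showed that fuzzy $K$-means has coresets whose size is linear in the dimension, polynomial in $K$, and poly-logarithmic in the number $N$ of points.
  We give a short, elementary proof of their theorem, with a smaller size bound.
  The fuzzy cost is an average of hard clustering costs in which each mean has a random scale factor.
  This reduces the theorem to a Chernoff bound and a union bound over intersections of halfspaces.
  One additional, standard step makes the size independent of $N$.
\end{abstract}

\section{Introduction}

A clustering summarizes a data set by a few groups of similar objects.
Hard clusterings, such as those of the $K$-means problem, put each object into a single group, whereas soft clusterings may split it among several.
The \emph{fuzzy $K$-means} problem \cite{dunn73,bezdek84} is a standard model of the second kind, with a parameter $m>1$ that controls how soft the clusters are.
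Its complexity and approximability have been studied by Blömer, Brauer, and Bujna \cite{bbb16,bbb20}.

For large inputs, one would like to replace the data by a \emph{coreset}, a small weighted set on which every solution has nearly its original cost.
Har-Peled and Mazumdar \cite{harpeled04} constructed coresets for $K$-means.
Chen \cite{chen09} obtained a size polynomial in the dimension by sampling from rings around a rough solution.
Most later constructions sample points according to their sensitivity \cite{langberg10,feldman11}.
This approach needs a bound on the combinatorial dimension of the cost functions, which is harder to obtain for soft objectives.
For soft Bregman clustering, for example, the bound used in \cite{lucic16,bachem18} is quadratic in the dimension of the data.

For fuzzy $K$-means on $N$ points in $\R^D$, the main theorem of Blömer et al.\ \cite{bbb18} gives an $\epsilon$-coreset that consists of
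\begin{equation}\label{eq:old}
  \cO\left(\log(N)\log(\log(N))^2\epsilon^{-3}DK^{4m-1}\log(\delta^{-1})\right)
\end{equation}
input points with integer weights.
Their algorithm finds such a set $S$ with probability $1-\delta$ in time $\cO(NDK\log(\delta^{-1})+\abs{S})$.
Their proof, the only one we know of, extends Chen's analysis.
It lays exponential grids over a bounded search space and estimates the effect of moving the means to grid points.
Means outside the search space still receive membership from every point.
They are handled by a second perturbation argument, a theorem on negligible clusters, and a passage from weak to strong coresets.

\subsection{Our Result}

In Section~\ref{sec:coresets} we prove this theorem with \eqref{eq:old} replaced by the smaller bound
\[ \cO\left(\epsilon^{-2}K^{2m-1}\left(DK\log(N)+\log(\delta^{-1})\right)\right) \ . \]
We write the fuzzy cost of a point $x$ as the expectation of $\min_k\lambda_k\norm{x-\mu_k}^2$, where the $\lambda_k$ are random scale factors.
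The level sets of such a minimum are intersections of $K$ halfspaces in a lifted space, so they cut only $N^{\cO(DK)}$ subsets out of the data.
A sample that contains about the expected number of points from each subset is a coreset.
Since we never move or remove a mean, we need no rings, grids, search space, negligible clusters, or weak coresets.
We also use no coreset or uniform convergence theorem.
Section~\ref{sec:independent}, which the main proof does not need, replaces $\log(N)$ by $\log(K/\epsilon)$.

The individual tools are known.
The identity behind the expectation is the Weibull trick of Balog et al.\ \cite{balog17}, a relative of the Gumbel trick for estimating partition functions.
Like Chen, we sample within the clusters of a rough solution and charge the errors to its cost.
Within a cluster, our sampling probabilities and Lemma~\ref{lem:single} are adapted from the lightweight coresets of Bachem et al.\ \cite{bachem18}.
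Clustering costs are written as integrals of range counts in, among others, \cite{braverman22,huang23}.
Feldman and Schulman \cite{feldman12} preserve costs with arbitrarily scaled centers up to a relative error, using coresets of size exponential in $K$.
Our contribution is to apply the Weibull trick to the fuzzy objective, and to observe that a relative error is then unnecessary.
An error that is linear in the scale factors suffices, because we average over them.

\section{Preliminaries}

Throughout, $X\subset\R^D$ is a set of $N$ points, $\N=\{1,2,\dots\}$, and $[K]=\{1,\dots,K\}$.
The weight function with constant value $1$ is written $\one$.
A \emph{solution} is a set of means $M=\{\mu_1,\dots,\mu_\ell\}\subset\R^D$ with $1\leq\ell\leq K$.
Inside $\cO$-bounds, logarithms are understood to be at least $1$.
Runtimes count operations on real numbers at unit cost.

\begin{definition}[Fuzzy $K$-means]
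  Let $m>1$. The fuzzy cost of a point $x$ with respect to a solution $M$ is
  \[ \phi(x,M)=\min\Big\{\sum_{k\in[\ell]}r_k^m\norm{x-\mu_k}^2 \ \Big|\ r\in[0,1]^\ell,\ \sum_{k\in[\ell]}r_k=1\Big\} \ . \]
  Given $w:X\to\N$, the fuzzy $K$-means problem asks for a solution that minimizes $\phi(X,w,M)=\sum_{x\in X}w(x)\phi(x,M)$.
\end{definition}

\subsection{Optimal Memberships}

We recall the closed form of $\phi(x,M)$ \cite{bezdek84}.
If $x\in M$, then $\phi(x,M)=0$.
Otherwise, let $\rho_k=\norm{x-\mu_k}^{-2/(m-1)}$ and $\rho=\sum_k\rho_k$.
For any memberships $r$, Jensen's inequality gives
\[ \sum_k r_k^m\norm{x-\mu_k}^2=\rho\sum_k\frac{\rho_k}{\rho}\left(\frac{r_k}{\rho_k}\right)^m\geq\rho^{1-m} \ , \]
with equality for $r_k=\rho_k/\rho$. Hence,
\begin{equation}\label{eq:closed}
  \phi(x,M)=\rho^{1-m} \ .
\end{equation}

\subsection{\texorpdfstring{$K$}{K}-Means Notation}

Let $d(x,M)=\min_{\mu\in M}\norm{x-\mu}$ and, for $C\subseteq X$, let $\km(C,M)=\sum_{x\in C}d(x,M)^2$.
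From \eqref{eq:closed} and $\rho\leq K\max_k\rho_k$ we obtain a comparison that is also used in \cite{bbb18}:
\begin{equation}\label{eq:compare}
  \km(X,M)\leq K^{m-1}\phi(X,\one,M) \ .
\end{equation}

\subsection{Standard Tools}

We use three results without proof.
The first is the bicriteria approximation with which the algorithm of \cite{bbb18} starts as well.
It is the cheapest of $\cO(\log(\delta^{-1}))$ runs of adaptive sampling.

\begin{fact}[\cite{aggarwal09}]\label{fact:bicriteria}
  There are absolute constants $\alpha,\beta\geq1$ and an algorithm with runtime $\cO(NDK\log(\delta^{-1}))$ that returns a set $A$ of at most $\beta K$ points such that, with probability at least $1-\delta/2$,
  \begin{equation}\label{eq:bicriteria}
    \km(X,A)\leq\alpha\km(X,M)\quad\text{for all solutions } M \ .
  \end{equation}
\end{fact}

The other two are the Chernoff--Bernstein bound and the classical bound on the number of subsets cut out by halfspaces.

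\begin{fact}[{see \cite[Chapter~2]{boucheron13}}]\label{fact:chernoff}
  If $Y$ is a sum of independent $\{0,1\}$-valued random variables, $\E[Y]\leq q$, and $\eta\in(0,1)$, then $\Pr(\abs{Y-\E[Y]}>\eta q)\leq2\exp(-\eta^2q/3)$.
\end{fact}

\begin{fact}[{see \cite[Chapter~13]{devroye96}}]\label{fact:halfspaces}
  Let $V$ be a vector space of real functions on an $n$-element set $T$, with $\dim V\leq p$.
  There are at most $\sum_{i=0}^{p}\binom{n}{i}\leq(n+1)^p$ sets of the form $\{x\in T\mid f(x)>0\}$ with $f\in V$.
\end{fact}

\section{Coresets for Fuzzy \texorpdfstring{$K$}{K}-Means}\label{sec:coresets}

\begin{definition}[Coreset]
  A set $S\subset\R^D$ with weights $w_S:S\to\N$ is an $\epsilon$-coreset of $(X,\one)$ if every solution $M$ satisfies
  \[ \abs{\phi(S,w_S,M)-\phi(X,\one,M)}\leq\epsilon\,\phi(X,\one,M) \ . \]
\end{definition}

The argument has two parts.
We first express the fuzzy cost through hard costs with scaled means.
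We then draw a sample and bound its error on all of these hard costs at once.

\begin{theorem}\label{thm:coreset}
  Given $X\subset\R^D$, $K\in\N$, and $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:coreset} returns $S\subseteq X$ and $w_S:S\to\N$ in time $\cO(NDK\log(\delta^{-1}))$.
  With probability at least $1-\delta$, the pair $(S,w_S)$ is an $\epsilon$-coreset of $(X,\one)$ and
  \[ \abs{S}\in\cO\left(\epsilon^{-2}K^{2m-1}\left(DK\log(N)+\log(\delta^{-1})\right)\right) \ . \]
  The hidden constants do not depend on $m$.
\end{theorem}

This size is in $\cO(\log(N)\epsilon^{-2}DK^{2m}\log(\delta^{-1}))$, and $2m<4m-1$.
Thus, Theorem~\ref{thm:coreset} implies the theorem of \cite{bbb18} for every $m>1$, including the integer weights and the runtime.

\subsection{From Hard to Fuzzy Costs}

For a solution $M$ and scale factors $\lambda\in(0,\infty)^\ell$, define the \emph{scaled cost}
\[ h_\lambda(x,M)=\min_{k\in[\ell]}\lambda_k\norm{x-\mu_k}^2 \ . \]

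\begin{lemma}[hard-to-fuzzy]\label{lem:average}
  Let $E_1,\dots,E_\ell$ be independent exponential random variables with rate $1$.
  Let $\lambda_k=E_k^{m-1}/c$, where $c=\E[E_1^{m-1}]=\Gamma(m)$, so that $\E[\lambda_k]=1$.
  Then, for all $x\in\R^D$,
  \[ \phi(x,M)=\E[h_\lambda(x,M)] \ . \]
\end{lemma}

\begin{proof}
  Both sides are zero if $x\in M$.
  Otherwise, take $\rho_k$ and $\rho$ as in \eqref{eq:closed}.
  For $t\geq0$ we have $\Pr(\min_kE_k/\rho_k>t)=\prod_ke^{-\rho_kt}=e^{-\rho t}$, so $\min_kE_k/\rho_k$ has the same distribution as $E_1/\rho$.
  Hence,
  \[ \E[h_\lambda(x,M)]=\frac1c\,\E\Big[\big(\min_kE_k/\rho_k\big)^{m-1}\Big]=\frac1c\,\E\big[(E_1/\rho)^{m-1}\big]=\rho^{1-m}=\phi(x,M) \ . \qedhere \]
\end{proof}

\subsection{Sampling for Solutions with Scaled Means}

The scale factors appear only in the analysis.
The algorithm gives each point an integer weight $u(x)$ and keeps the point with probability $1/u(x)$.

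\begin{algorithm}[ht]
  \DontPrintSemicolon
  \caption{\textsc{Independent Sampling}}\label{alg:coreset}
  \KwIn{$X\subset\R^D$, $K\in\N$, $\epsilon\in(0,1)$, $\delta\in(0,1)$}
  Compute $A$ by Fact~\ref{fact:bicriteria}. Partition $X$ into at most $\beta K$ non-empty \emph{clusters} by assigning each point to a closest center in $A$.\;
  $\eta\gets\epsilon/(20\alpha K^{m-1})$\;
  $q\gets3\eta^{-2}\big((D+3)K\ln(N+1)+\ln(4\beta K/\delta)\big)$\;
  \ForEach{cluster $C$, with center $a\in A$,}{
    $\Delta_C\gets\sum_{y\in C}\norm{y-a}^2$\;
    \ForEach{$x\in C$}{
      $s(x)\gets\norm{x-a}^2/\Delta_C+1/\abs{C}$, where $0/0=0$\;
      $u(x)\gets\lceil2/(q\,s(x))\rceil$\;
    }
  }
  Let $S$ contain each $x\in X$ independently with probability $1/u(x)$.\;
  \Return{$(S,w_S)$, where $w_S$ is the restriction of $u$ to $S$}\;
\end{algorithm}

Fix the outcome of Step~1, which determines $s$ and $u$.
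On each cluster $C$, the values $s(x)$ sum to at most $2$. Therefore,
\begin{equation}\label{eq:expected}
  \E[\abs{S\cap C}]=\sum_{x\in C}\frac{1}{u(x)}\leq\frac q2\sum_{x\in C}s(x)\leq q \ .
\end{equation}
Let $\xi(x)=1-1/u(x)$ if $x\in S$, and $\xi(x)=-1/u(x)$ otherwise.
For $R\subseteq X$, the sum $\xi(R)=\sum_{x\in R}\xi(x)$ is the deviation of $\abs{S\cap R}$ from its expectation.

\paragraph{Counting Points in Ranges}

A \emph{range} of a cluster $C$ is a set of the form
\[ \big\{x\in C \ \big|\ u(x)\norm{x-\mu_k}^2>t_k\text{ for all }k\in[K]\big\} \]
with arbitrary $\mu_k\in\R^D$ and $t_k\in\R$.
Conditions may repeat, so fewer than $K$ conditions also define a range.

\begin{lemma}\label{lem:ranges}
  With probability at least $1-\delta/2$,
  \begin{equation}\label{eq:ranges}
    \abs{\xi(R)}\leq\eta q\quad\text{for every range $R$ of every cluster.}
  \end{equation}
\end{lemma}

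\begin{proof}
  The condition $u(x)\norm{x-\mu}^2>t$ is equivalent to
  \[ \norm{x}^2-2\langle\mu,x\rangle+\norm{\mu}^2-t/u(x)>0 \ . \]
  The left-hand side lies in the span of the $D+3$ functions $\norm{x}^2,x_1,\dots,x_D,1,1/u(x)$.
  By Fact~\ref{fact:halfspaces}, each cluster has at most $(N+1)^{(D+3)K}$ ranges.
  By \eqref{eq:expected} and Fact~\ref{fact:chernoff}, each range violates the bound with probability at most $2\exp(-\eta^2q/3)$.
  So the total failure probability is at most
  \[ \beta K\,(N+1)^{(D+3)K}\cdot2\exp(-\eta^2q/3)=\delta/2 \ . \qedhere \]
\end{proof}

\paragraph{Contribution of a Single Point}

To control the scaled cost on a whole cluster, we only need one of the means.

\begin{lemma}\label{lem:single}
  Let $C$ be a cluster with center $a$, let $M$ be a solution, and let $\mu_j\in M$ be closest to $a$.
  Then, for all $x\in C$,
  \[ \norm{x-\mu_j}^2\leq s(x)B_C \ ,\quad\text{where } B_C=3\Delta_C+2\km(C,M) \ . \]
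\end{lemma}

\begin{proof}
  By the triangle and Cauchy--Schwarz inequalities,
  \[ \norm{x-\mu_j}^2\leq\big(\norm{x-a}+d(a,M)\big)^2\leq s(x)\big(\Delta_C+\abs{C}d(a,M)^2\big) \ . \]
  This also holds if $\Delta_C=0$, as then $x=a$.
  Summing $d(a,M)^2\leq2\norm{y-a}^2+2d(y,M)^2$ over $y\in C$ gives $\abs{C}d(a,M)^2\leq2\Delta_C+2\km(C,M)$.
\end{proof}

\paragraph{Coreset Proof}

We now integrate the counting error over the level sets of the scaled cost, and then average over the scale factors.

\begin{lemma}\label{lem:coreset}
  If \eqref{eq:bicriteria} and \eqref{eq:ranges} hold, then $(S,w_S)$ is an $\epsilon$-coreset of $(X,\one)$.
\end{lemma}

\begin{proof}
  Fix a solution $M$ and a cluster $C$, and take $j$ and $B_C$ from Lemma~\ref{lem:single}.
  For any scale factors $\lambda$ and any $t\geq0$, the set
  \[ R_t=\{x\in C\mid u(x)h_\lambda(x,M)>t\} \]
  is a range, with thresholds $t_k=t/\lambda_k$.

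  If $x\in C$ has $u(x)\geq2$, then $2/(q\,s(x))>1$, so rounding up gives $u(x)\leq4/(q\,s(x))$.
  For such a point, Lemma~\ref{lem:single} yields
  \[ u(x)h_\lambda(x,M)\leq u(x)\lambda_j\norm{x-\mu_j}^2\leq4\lambda_jB_C/q \ . \]
  If $u(x)=1$, then $x\in S$ and $\xi(x)=0$.
  Hence, $\xi(R_t)=0$ for all $t\geq4\lambda_jB_C/q$.
  Using \eqref{eq:ranges} for the smaller values of $t$, we obtain
  \[ \Big|\sum_{x\in C}\xi(x)u(x)h_\lambda(x,M)\Big|=\Big|\int_0^\infty\xi(R_t)\,dt\Big|\leq\frac{4\lambda_jB_C}{q}\cdot\eta q=4\eta\lambda_jB_C \ . \]
  This holds for every $\lambda$, and $j$ does not depend on $\lambda$.
  Keeping $S$ fixed, we take the expectation over the random $\lambda$ of Lemma~\ref{lem:average} and get
  \begin{equation}\label{eq:cluster}
    \Big|\sum_{x\in C}\xi(x)u(x)\phi(x,M)\Big|\leq4\eta\,\E[\lambda_j]\,B_C=4\eta B_C \ .
  \end{equation}
  Finally, we sum over the clusters and use $\sum_C\Delta_C=\km(X,A)$:
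  \begin{align*}
    \abs{\phi(S,w_S,M)-\phi(X,\one,M)}
      &=\Big|\sum_{x\in X}\xi(x)u(x)\phi(x,M)\Big| \tag{definition of $\xi$}\\
      &\leq4\eta\big(3\km(X,A)+2\km(X,M)\big) \tag{by \eqref{eq:cluster}}\\
      &\leq20\alpha\eta\km(X,M) \tag{by \eqref{eq:bicriteria}}\\
      &\leq\epsilon\,\phi(X,\one,M) \ . \tag{by \eqref{eq:compare} and the choice of $\eta$}
  \end{align*}
\end{proof}

\paragraph{Size and Runtime}

It remains to collect the bounds.

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
  By Fact~\ref{fact:bicriteria} and Lemma~\ref{lem:ranges}, both \eqref{eq:bicriteria} and \eqref{eq:ranges} hold with probability at least $1-\delta$.
  In that case, the output is an $\epsilon$-coreset by Lemma~\ref{lem:coreset}.
  Each cluster $C$ is itself a range (take all $t_k=-1$), so \eqref{eq:expected} and \eqref{eq:ranges} give $\abs{S\cap C}\leq2q$.
  Thus, $\abs{S}\leq2\beta Kq$, which is the stated size.
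  Step~1 takes time $\cO(NDK\log(\delta^{-1}))$, and all other steps together take time $\cO(ND)$.
\end{proof}

\section{Coresets of Size Independent of \texorpdfstring{$N$}{N}}\label{sec:independent}

The factor $\log(N)$ comes only from the union bound in Lemma~\ref{lem:ranges}.
The symmetrization argument of Vapnik and Chervonenkis \cite{vapnik71} removes it.
We include the details because our sample does not have a fixed size.

\begin{theorem}
  Let $m>1$ be a constant.
  If Algorithm~\ref{alg:coreset} is run with
  \[ q=16\eta^{-2}\big((D+3)K\ln(128K/\eta^2)+\ln(4\beta K/\delta)\big) \ , \]
  then it has the runtime, success probability, and coreset property of Theorem~\ref{thm:coreset}, with
  \[ \abs{S}\in\cO\left(\epsilon^{-2}K^{2m-1}\left(DK\log(K/\epsilon)+\log(\delta^{-1})\right)\right) \ . \]
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:coreset} and the bound $\abs{S}\leq2\beta Kq$ do not use the value of $q$, so it suffices to prove Lemma~\ref{lem:ranges} again.
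  Fix a cluster $C$, and let $p=D+3$, $\theta=\eta/8$, and $z=\theta^2/(2K)$.
  Let $S'$ be an independent copy of $S$.
  With maxima taken over the ranges of $C$, define
  \[ Z=\max_R\abs{\xi(R)}\quad\text{and}\quad Z'=\max_R\big|\abs{S\cap R}-\abs{S'\cap R}\big| \ . \]
  By Jensen's inequality, $\E[e^{\theta Z}]\leq\E[e^{\theta Z'}]$.

  Condition on the set $T$ of points of $C$ that lie in exactly one of $S$ and $S'$, and let $n=\abs{T}$.
  Then $\abs{S\cap R}-\abs{S'\cap R}$ is a sum $Y$ of independent uniform signs, one for each point of $R\cap T$.
  Such a sum satisfies $\E[e^{\theta\abs{Y}}\mid T]\leq2\cosh(\theta)^n\leq2e^{\theta^2n/2}$.
  By Fact~\ref{fact:halfspaces} and $z\leq1$, the number of sets $R\cap T$ is at most
  \[ \Big(\sum_{i=0}^p\binom ni\Big)^K\leq\big(z^{-p}(1+z)^n\big)^K\leq z^{-pK}e^{\theta^2n/2} \ . \]
  Bounding the maximum by the sum gives $\E[e^{\theta Z'}\mid T]\leq2z^{-pK}e^{\theta^2\abs{T}}$.

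  The points $x\in C$ belong to $T$ independently, each with probability at most $2/u(x)$.
  So \eqref{eq:expected} yields $\E[e^{\theta^2\abs{T}}]\leq\exp(2q(e^{\theta^2}-1))\leq e^{4\theta^2q}$.
  By Markov's inequality,
  \[ \Pr(Z>\eta q)\leq2z^{-pK}e^{4\theta^2q-\theta\eta q}=2\left(128K/\eta^2\right)^{pK}e^{-\eta^2q/16}=\frac{\delta}{2\beta K} \ . \]
  A union bound over the clusters finishes the proof.
\end{proof}

\section{Discussion and Outlook}

We used only two properties of the fuzzy objective: it is an average of scaled hard costs, and it is at least $K^{1-m}$ times the $K$-means cost.
The fuzzifier enters the algorithm only through $\eta$.
Hence, a successful sample for $m$ is an $\epsilon$-coreset for all fuzzifiers in $(1,m]$ simultaneously.

Our analysis leaves two questions open.
The comparison \eqref{eq:compare} contributes a factor $K^{2m-2}$ to the size. Does the exponent of $K$ have to grow with $m$?
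Furthermore, $K$-means has coresets whose size does not depend on $D$. Can the best of these bounds be extended to scaled costs, and from there to fuzzy $K$-means by Lemma~\ref{lem:average}?

\end{document}
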